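# Deadlock of the Characteristic Equation: A Linear Query Lower Bound for Composing Diffusion Models in Generic Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Characteristic guidance combines diffusion models through a fixed-point equation that makes their denoisers agree. We show that this equation also limits what any training-free correction can achieve. We consider two distributions on the sphere in dimension $n$, one of them randomly rotated. We call them *deadlocked* if, for smooth denoisers, the equation has a stable informative solution at pure noise. When the denoisers' statistics concentrate, this can be read from the two loss curves. We prove that a deadlocked product cannot be sampled with $cn$ network calls, for some $c>0$. No such algorithm can even approach one typical sample, although it may be discontinuous and computationally unbounded. The theorem holds for a Haar rotation if the normalizing constant is not exponentially small. It also holds for the Bayesian law of the rotation, under Lipschitz and sub-Gaussian conditions. For a family of mixture models the criterion locates the onset of hardness exactly, and two queries suffice before it.

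## 1 Introduction

A denoising diffusion probabilistic model (DDPM) generates data by repeatedly denoising (Ho et al., 2020). Much of its usefulness comes from control at inference time. Classifier-free guidance sharpens a prompt (Ho & Salimans, 2022), and its compositional form imposes several prompts together (Liu et al., 2022). The intended target in both cases is a product of powers of learned densities.

Adding scores does not sample this product, because multiplication does not commute with adding noise. Zheng & Lan (2024) measure the discrepancy by a *mixing error* in the Fokker–Planck equation. Their characteristic guidance removes it, under a harmonic ansatz, by evaluating the networks at self-consistently shifted points. Other remedies add Markov chain steps or particles. Each spends more network calls to gain accuracy. We ask when no moderate number of calls can be enough.

This paper gives a criterion for two prompts on the sphere in generic relative position. The obstruction is a solution of the characteristic equation itself. It is a state in which each model holds its prediction only because of the message it gets from the other. Our argument has two parts:

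- If such states are stable, the fixed-point iteration leads from a typical sample of the product to one of them.
- No algorithm with $o(n)$ queries can find one, because its decisions must be made in some order.

Theorem 5.5 combines the two, under either of two explicit conditions on the random orientation. It applies to classifier-free guidance, characteristic guidance, Markov chain correctors and particle methods alike. The linear order is optimal in our query model. We prove a matching sampler for one family of mixtures, but no general converse.

## 2 Related Works

### 2.1 Guidance and Its Corrections

Du et al. (2023) and Bradley & Nakkiran (2024) explain why combined scores miss their target. Proposed corrections include Markov chain steps (Du et al., 2023), Feynman–Kac weights (Skreta et al., 2025) and repeated noising (Moufad et al., 2025).

Tilting a diffusion model is intractable in the worst case, under cryptographic or complexity assumptions (Gupta et al., 2024; Moitra et al., 2026). Xun & Price (2026) prove query lower bounds for sampling a single model. Our bound needs no complexity assumption, and it comes with a test for a given pair of models.

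### 2.2 Message Passing and Algorithmic Barriers

For two prompts, the characteristic equation is an expectation consistency condition (Opper & Winther, 2005). Its iteration is that of orthogonal and vector approximate message passing (Ma & Ping, 2017; Rangan et al., 2019; Fletcher et al., 2018). Reeves (2017) describes such systems through their loss curves. Lemmas 5.2 and 5.4 below are standard calculations from this literature.

We also use the conditioning method of Bolthausen (2014), orthogonalization as in Montanari & Wu (2022), and the planting argument of Achlioptas & Coja-Oghlan (2008).

Lower bounds for *estimation* are known for matrix–vector queries (Simchowitz et al., 2018), first-order methods (Celentano et al., 2020) and polynomials (Fu et al., 2026). Our theorem also applies when there is no detectable signal to estimate.

For *sampling*, physics predicts hardness beyond the dynamical transition (Ghio et al., 2024), and deadlock is the analogue of that transition here. El Alaoui et al. (2023a,b) prove hardness in spin glasses for samplers that are stable under perturbation of the input. The closest earlier result to our key lemma is by Huang & Sellke (2025), who show that low-degree algorithms cannot find stable local optima of spin glasses. These arguments use stability of the algorithm. A query algorithm need not be stable, and we replace that step by a backward induction over its queries.

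## 3 Background

We write $\langle u,v\rangle=u\cdot v/n$ and $\|u\|^2=\langle u,u\rangle$, and keep $|\cdot|$ for the Euclidean norm. The sphere $S=\{\|x\|=1\}$ carries the uniform law $\sigma$. The letter $Z$ denotes a standard Gaussian vector.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$, for some $c>0$ and all large $n$. **A random quantity is written $o(1)$ if, for each $\varepsilon>0$, its size is at most $\varepsilon$ w.o.p.**

### 3.1 Denoisers and Loss Curves

After rescaling, a noisy DDPM state is $\theta=sX+\sqrt s\,Z$, where $s=\bar\alpha/(1-\bar\alpha)$ is the signal-to-noise ratio. The ideal network is equivalent to the denoiser $D(\theta)=\mathbb E[X\mid\theta]$. Its loss curve and a transform of it are

$$\chi(s)=\mathbb E\|X-D(\theta)\|^2,\qquad \Phi(s)=\frac1{\chi(s)}-1-s. \tag{1}$$

### 3.2 Two Prompts in Generic Position

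Let the unconditional model be $\sigma$. Let the two conditional models have densities $\ell_1(x)$ and $\ell_2(Ox)$, where $O$ is orthogonal. Compositional guidance at scale $\omega$ aims at

$$\pi_O(dx)=\frac{r_1(x)\,r_2(Ox)\,\sigma(dx)}{\mathcal Z(O)},\qquad r_i\propto \ell_i^{1+\omega}, \tag{2}$$

where each $p_i=r_i\sigma$ is a probability law. The same formula describes classifier guidance, with $p_1$ as the data law and $r_2(Ox)$ as the tempered likelihood. We impose no product structure or convexity on the $p_i$.

We use two laws for the orientation. The first is Haar measure $\mathbb P_0$, under which $\mathbb E_0\mathcal Z=1$. The second is the *Bayesian law*

$$\mathbb P(dO,dx)=r_1(x)r_2(Ox)\,\sigma(dx)\,\mathbb P_0(dO)=\mathcal Z(O)\,\mathbb P_0(dO)\,\pi_O(dx), \tag{3}$$

in which both tempered prompts describe one hidden image. Under (3), $X_1=x\sim p_1$ and $X_2=Ox\sim p_2$ are independent. Given both, $O$ is Haar conditioned on $OX_1=X_2$.

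### 3.3 The Characteristic Equation

The shifts of Zheng & Lan make the conditional and unconditional networks predict the same clean image. For (2), the corresponding equations are

$$D_1(\theta_1)=O^{\top}D_2(\theta_2)=D_\sigma(\theta_0),\qquad \theta_1+O^\top\theta_2-\theta_0=\theta .$$

In high dimension $D_\sigma(\theta_0)\approx\chi\theta_0$, where $\chi$ is the common posterior variance per coordinate. At pure noise, $\theta=0$, the equations become

$$\theta_2=O\,g_1(\theta_1),\qquad \theta_1=O^\top g_2(\theta_2), \tag{4}$$

with $g_i(\theta)=D_i(\theta)/\chi-\theta$. This derivation is only motivation. Our results concern (4) for general maps $g_i$.

## 4 Problem Description

A *$T$-query algorithm* makes $T$ adaptive queries of the form $u\mapsto Ou$ or $v\mapsto O^\top v$, and outputs a point $\hat x$. It may:

- know $r_1$ and $r_2$ completely;
- use randomness and arbitrary measurable computation between queries.

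A call to the first prompt's network is free. A call to the second costs two queries, at any point and any noise level. So does a gradient of its likelihood. Every training-free method built from such calls is therefore a query algorithm.

With $n$ queries the matrix $O$ is known, and (2) can be sampled exactly. The question is when substantially fewer suffice.

## 5 Methodology

### 5.1 The Deadlock Criterion

For a $C^1$ map $g:\mathbb R^n\to\mathbb R^n$ put

$$\operatorname{div}_g=\tfrac1n\operatorname{tr}\nabla g,\qquad \operatorname{gain}_g=\tfrac1{\sqrt n}\|\nabla g\|_F .$$

We call $g$ *regular* if the following hold, with a constant $L$ and a function $\varpi$ that do not depend on $n$.

- **(R1)** $\|g(0)\|\le L$ and $\|\nabla g\|_{\rm op}\le L$.
- **(R2)** $\|\nabla g(\theta)-\nabla g(\theta')\|_F\le L|\theta-\theta'|$.
- **(R3)** For every $\mu$, $\ \mathbb E\sup_{\|h\|\le\varrho}\|(\nabla g(\mu+h)-\nabla g(\mu))^\top Z\|\le\varpi(\varrho)$, where $\varpi(\varrho)\to0$ as $\varrho\to0$.

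By (R2), $\operatorname{div}_g$ and $\operatorname{gain}_g$ are $L$-Lipschitz for $\|\cdot\|$. Networks with bounded depth, width $O(n)$, bounded weights in operator norm and smooth activations are regular (Appendix A).

**Definition 5.1 (Deadlock).** The pair $(p_1,p_2)$ is *deadlocked* if there are regular maps $g_1,g_2$ and constants $s_1,s_2>0$ and $\kappa_1,\kappa_2\ge0$, with $\kappa_1\kappa_2<1$, such that the following holds. For $\{i,j\}=\{1,2\}$, $X_i\sim p_i$ and $\theta=s_iX_i+\sqrt{s_i}Z$,

$$\begin{aligned}
\langle g_i(\theta),X_i\rangle&=s_j+o(1), & \|g_i(\theta)\|^2&=s_j^2+s_j+o(1),\\
\operatorname{div}_{g_i}(\theta)&=o(1), & \operatorname{gain}_{g_i}(\theta)&\le\kappa_i+o(1).
\end{aligned} \tag{5}$$

In words, each model turns a message of strength $s_i$ into one of strength $s_j$, and a round trip damps perturbations.

**Lemma 5.2.** Let $\mathbb E\|X\|^2=1$, let $D$ be the exact denoiser at level $s$, and set $g(\theta)=D(\theta)/\chi(s)-\theta$. Then

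$$\mathbb E\langle g,X\rangle=\Phi(s),\quad \mathbb E\|g\|^2=\Phi(s)^2+\Phi(s),\quad \mathbb E\operatorname{div}_g=0,\quad \mathbb E\operatorname{gain}_g^2=\Phi'(s).$$

Suppose the denoisers are regular and these four statistics concentrate, w.o.p., at limiting values. Deadlock then follows from a condition on the limiting loss curves:

$$\Phi_1(s_1)=s_2>0,\qquad \Phi_2(s_2)=s_1>0,\qquad \Phi_1'(s_1)\,\Phi_2'(s_2)<1. \tag{6}$$

### 5.2 Theoretical Foundation

Fix regular maps $g_i$, constants with $\kappa_1\kappa_2<1$, and a bound $M$. Call $(\theta_1,\theta_2)$ an *$\varepsilon$-solution* if both equations in (4) hold within $\varepsilon$ in $\|\cdot\|$, and

$$\|\theta_i\|\le M+\varepsilon,\qquad |\operatorname{div}_{g_i}(\theta_i)|\le\varepsilon,\qquad \operatorname{gain}_{g_i}(\theta_i)\le\kappa_i+\varepsilon .$$

Its *overlap* is $\langle O\theta_1,\theta_2\rangle$. The next lemma is the main step. It involves no data distribution.

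**Lemma 5.3 (Findable solutions have no overlap).** There is a constant $C$, depending only on $L,\varpi,M,\kappa_1,\kappa_2$, with the following property. Let $\varepsilon\in(0,1]$, and let $(\theta_1,\theta_2)$ be the output of an algorithm with $o(n)$ queries. Then, w.o.p. under $\mathbb P_0$, either the output is not an $\varepsilon$-solution or $|\langle O\theta_1,\theta_2\rangle|\le C\varepsilon$.

To see why, expand $\theta_1$ in the vectors of the transcript. Some were chosen by the algorithm as questions. The others arrived as answers and are fresh noise.

Suppose that after some time $\theta_1$ has components only along answers. Gaussian integration by parts and zero divergence show that $g_1(\theta_1)$ is orthogonal to those answers. An answer on one side is a question on the other, so (4) gives the same property for $\theta_2$.

The property holds trivially after the last query, and it propagates backward to the first. The two messages thus use disjoint parts of the transcript. Stability lets us cross any number of small steps at once, so $C$ does not depend on the number of queries. Appendix C gives the proof.

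**Lemma 5.4 (Typical samples lead to solutions with overlap).** Let $(p_1,p_2)$ be deadlocked and $M=1+\max(s_1,s_2)$. Under (3), run

$$\theta_1^0=s_1X_1+\sqrt{s_1}Z_0,\qquad \theta_2^k=Og_1(\theta_1^k),\qquad \theta_1^{k+1}=O^\top g_2(\theta_2^k). \tag{7}$$

For each $\varepsilon>0$ there is a $k$, independent of $n$, such that w.o.p. $(\theta_1^k,\theta_2^k)$ is an $\varepsilon$-solution. Its overlap is $s_1s_2+o(1)$.

This is proved in Appendix D. Together the two lemmas give our main result.

**Theorem 5.5.** Let $(p_1,p_2)$ be deadlocked, and assume one of the following.

- **(H)** $O$ is Haar, and $\mathbb P_0(\mathcal Z\ge e^{-\varepsilon n})\to1$ for every $\varepsilon>0$.
- **(B)** $O$ has the Bayesian law (3). Each $\frac1n\log r_i$ is Lipschitz for $\|\cdot\|$, uniformly in $n$. There are $K_1,K_2>0$ with $1/K_1+1/K_2>1$ such that, for each $t>0$,
$$\sup_{\|u\|=1}p_i\big(\langle x,u\rangle\ge t\big)\le e^{-nt^2/(2K_i)+o(n)}. \tag{8}$$

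Then there are $c,\delta>0$ and sets $G_O\subset S$ such that:

1. with probability tending to one, $\pi_O(G_O)\ge1-e^{-cn}$;
2. for all large $n$, every algorithm with at most $cn$ queries outputs a point within $\|\cdot\|$-distance $\delta$ of $G_O$ with probability at most $e^{-cn}$.

Consequently, with probability tending to one over $O$, the output law of such an algorithm is at total variation distance tending to one from $\pi_O$. Its Euclidean Wasserstein distance from $\pi_O$ is at least $\delta\sqrt n/2$, and both KL divergences are at least $cn/3$.

The proof is in Appendix E.

## 6 Examples

Both propositions are proved in Appendix F.

### 6.1 Mixtures: Where the Criterion Is Exact

Fix $R>0$ and $m\in(0,1)$, and put $\beta=m/(1-m^2)$. For each prompt, draw a set $\mathcal C_i$ of $N=\lceil e^{Rn}\rceil$ independent uniform centers. Define

$$r_i(x)\propto\sum_{y\in\mathcal C_i}e^{\beta n\langle y,x\rangle},\qquad R_*=-\tfrac12\log(1-m^4).$$

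This is the spherical form of a Gaussian mixture with exponentially many components. The centers are known to the algorithm.

**Proposition 6.1.** Let $O$ be Haar. For almost every sequence of centers:

1. If $R>R_*$, a two-query algorithm samples $\pi_O$ with expected total variation error tending to zero.
2. If $R_*/2<R<R_*$, the pair is deadlocked and $\mathbb E_0|\mathcal Z-1|\to0$. Theorem 5.5 therefore applies under (H).

The cost thus jumps from two queries to order $n$ at $R_*$. In the second case the Haar and Bayesian laws of $O$ merge in total variation. There is no hidden signal that could be detected, and yet sampling is hard.

### 6.2 Magnets: Where a Large Guidance Scale Causes Deadlock

Let both prompts be $\ell(x)\propto\exp\sum_j|x_j|$. Each asks for spins of unit size, in its own basis. Let $\Phi$ be the function (1) for the scalar density

$$f(z)\propto\exp\big((1+\omega)|z|-\tau z^2/2\big),$$

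where $\tau$ is chosen to give unit variance.

**Proposition 6.2.** Condition (B) holds for every $\omega\ge0$. The pair is deadlocked whenever $\Phi(s)=s$ and $\Phi'(s)<1$ for some $s>0$. Such an $s$ exists for all sufficiently large $\omega$.

Under the Bayesian law at scale $\omega$, strong guidance by these two simple prompts therefore needs order $n$ queries.

## 7 Discussion

### 7.1 The Difference with the Mixing Error

The mixing error tests whether a guided network follows the diffusion path of its target. A sampler may leave that path and still end at the right law, and correctors rely on this freedom. Theorem 5.5 constrains only the final output, so it applies whatever path is taken.

### 7.2 The Role of Stability

A contracting fixed-point iteration is normally welcome, because it converges quickly. At pure noise, contraction to an *informative* solution means that the two models sustain each other with no outside input. Under the theorem's conditions, such states are easy to maintain once found, but finding one takes order $n$ queries.

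## 8 Conclusion

For two prompts in generic position satisfying (H) or (B), a stable informative solution of the characteristic equation rules out every sampler with fewer than $cn$ queries. For regular denoisers with concentrated statistics, the test uses only the loss curves. For the mixtures of Section 6.1 it identifies exactly where hardness begins.

## 9 Limitation

**No general converse.** We do not prove that absence of deadlock makes sampling easy. Sharpness is shown only for the family of Section 6.1.

**Setting.** The data lie on a sphere and the relative orientation is random. For a Haar orientation we do not treat exponentially small normalizing constants. The constants $c$ and $\delta$ are not explicit.

**Oracle.** A network trained on the conjunction of the two factors lies outside our query model. In particular, the theorem does not address single-prompt guidance with an exact conditional network for arbitrary data.

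## Appendix A. Regular Maps and Loss Curves

**Networks are regular.** Consider a network of bounded depth and width $O(n)$. Assume that the operator norms of its weights, $\|g(0)\|$, and the first two derivatives of its activations are bounded. Its Jacobian is a product of weight matrices and bounded diagonal matrices, which gives (R1).

Moving the input by $h$ changes each diagonal by a vector $d$ with $|d|\le C|h|$ and $\max_j|d_j|\le C$. Telescoping the product gives (R2).

For (R3), telescope so that each $d$ multiplies a vector $Y$ computed from $Z$ with the Jacobian factors at $\mu$. This $Y$ is Gaussian, has bounded variances, and does not depend on $h$. For $\|h\|\le\varrho$,

$$\frac1n\sum_j d_j^2Y_j^2\le C^2t^2\varrho^2+\frac{C^2}n\sum_jY_j^2\,\mathbf 1\{|Y_j|>t\}.$$

Taking $t=\varrho^{-1/2}$ proves (R3). Linear combinations of regular maps are regular.

**Proof of Lemma 5.2.** The tower property gives $\mathbb E\langle D,X\rangle=\mathbb E\|D\|^2=1-\chi$ and $\mathbb E\langle D,\theta\rangle=s$. Also $\mathbb E\langle\theta,X\rangle=s$ and $\mathbb E\|\theta\|^2=s^2+s$. Expanding gives the first two identities.

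The other two follow from the standard formulas $\nabla D=\operatorname{Cov}(X\mid\theta)$ and $\chi'=-\frac1n\mathbb E\|\operatorname{Cov}(X\mid\theta)\|_F^2$. ∎

## Appendix B. Transcripts and Gaussian Estimates

**Frames.** By Gram–Schmidt we may assume that each question has $\|\cdot\|$-norm one and is orthogonal to all earlier questions and answers on its side. A redundant question is replaced by a dummy. At the price of doubling $T$, we may also assume that the two query directions alternate.

A transcript then consists of orthonormal vectors $u_1,\dots,u_T$ on side 1 and $v_j=Ou_j$ on side 2. Let $J_1$ be the set of steps at which $u_j$ is the answer, and $J_2$ the set at which $v_j$ is the answer. Both sets are deterministic.

Under $\mathbb P_0$, given the random seed and the past, $O$ is Haar among the matrices consistent with the past. Each answer is therefore uniform among the unit vectors orthogonal to the earlier vectors on its side.

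**Answers as Gaussians.** For $j\in J_1$ define

$$Z_j=n^{-1/2}\Big(\zeta_ju_j+\sum_{l<j}\xi_{jl}u_l\Big).$$

Here the $\xi_{jl}$ are standard normal, $\zeta_j$ has the chi law with $n-j+1$ degrees of freedom, and all are independent of everything else. For $j\in J_2$ use the $v$'s instead. Each $Z_j$ is then standard Gaussian and independent of everything before the $j$th answer.

Write $Z_a=\sum_ja_jZ_j$. If $T/n\to0$, then $\|\xi\|_{\rm op}/\sqrt n=o(1)$ and $\max_j|\zeta_j/\sqrt n-1|=o(1)$. Hence, for $a$ supported on $J_1$,

$$\sup_{|a|\le1}\Big\|Z_a-\sum_ja_ju_j\Big\|=o(1). \tag{9}$$

The same holds on side 2.

**Lemma B.1.** Let $g$ be regular and let the $Z_j$ be independent standard Gaussian vectors. Let $\mu,a,a',c$ be deterministic, with $\|\mu\|$ and $|a|=|a'|$ bounded and $|c|\le1$. Then, with exponential rates uniform in these choices:

1. $\langle g(\mu+Z_a),Z_c\rangle=(a\cdot c)\operatorname{div}_g(\mu+Z_a)+o(1)$;
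2. $\sup_{\|h\|\le\varrho}\|\nabla g(\mu+h)^\top Z_c\|\le\operatorname{gain}_g(\mu)+\varpi(\varrho)+o(1)$;
3. $\|g(\mu+Z_a)-g(\mu+Z_{a'})\|\le|a-a'|\operatorname{gain}_g(\mu+Z_a)+o(1)$.

*Proof.* Each quantity is a function of at most two standard Gaussian vectors. Those in parts 2 and 3 are Lipschitz for $\|\cdot\|$. Those in part 1 are Lipschitz where both vectors have norm at most 2, and grow at most quadratically. By Gaussian concentration it suffices to compare means.

For part 1 the means agree, by Gaussian integration by parts. For part 2 use (R3) and $\mathbb E\|\nabla g(\mu)^\top Z\|^2=\operatorname{gain}_g(\mu)^2$.

For part 3, let $t\in[-1,1]$ be the correlation of $Z_a$ and $Z_{a'}$. Let $w_k$ be the squared norm of the degree-$k$ Hermite component of $g(\mu+|a|Z)$. Then

$$\mathbb E\|g(\mu+Z_a)-g(\mu+Z_{a'})\|^2=2\sum_k(1-t^k)w_k\le2(1-t)\sum_kkw_k=|a-a'|^2\,\mathbb E\operatorname{gain}_g(\mu+Z_a)^2. \qquad ∎$$

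## Appendix C. Proof of Lemma 5.3

After a bounded number of further queries we have $\theta_1=\sum_ja_ju_j$ and $\theta_2=\sum_jb_jv_j$. Suppose the output is an $\varepsilon$-solution, so that $|a|,|b|\le M+1$. A subscript set denotes restriction of a vector. Constants $C$ depend only on the parameters named in the lemma.

We will prove

$$|a_{J_2}|+|b_{J_1}|\le C\varepsilon+o(1). \tag{10}$$

The lemma follows, because the overlap equals $a\cdot b=a_{J_1}\cdot b_{J_1}+a_{J_2}\cdot b_{J_2}$.

**Step 1: uniform estimates.** For a window of steps $W=(t,t']$ define

$$\mu=\sum_{j\le t}a_ju_j+\sum_{j>t',\,j\in J_1}a_jZ_j,\qquad G=\sum_{j\in W\cap J_1}a_jZ_j .$$

First let $W$ and $a$ be deterministic, and let $c$ be a deterministic vector with $|c|\le1$ supported on $W\cap J_1$. Then $\mu$ is independent of $(Z_j)_{j\in W\cap J_1}$, and it is bounded w.o.p. So Lemma B.1 applies conditionally on $\mu$.

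There are at most $T^2$ windows. Nets of any fixed mesh for $a$ and $c$ have $e^{O(T)}=e^{o(n)}$ points. We take a union bound, and pass from the nets to all vectors using (9), (R1) and (R2). Simultaneously for all $W,a,c$, this gives

$$\langle g_1(\mu+G),Z_c\rangle=(a\cdot c)\operatorname{div}_{g_1}(\mu+G)+o(1), \tag{11}$$

$$\sup_{\|h\|\le\varrho}\|\nabla g_1(\mu+h)^\top Z_c\|\le\operatorname{gain}_{g_1}(\mu)+\varpi(2\varrho)+o(1). \tag{12}$$

The radius is doubled in (12) to absorb the net error in $\mu$. These estimates now apply to the coefficients actually produced, although those depend on the whole transcript. The same estimates hold on side 2.

Here $\varrho\in(0,1)$ is fixed so small that the numbers

$$k_i=\kappa_i+\varpi(2\varrho)+2L\varrho$$

satisfy $k_1k_2<1$.

**Step 2: boundedly many windows.** Call $W$ *light* if $|a_W|^2+|b_W|^2\le\varrho^2/9$. Partition the steps greedily. Take the longest light interval starting at the current step, or that step alone if it is not light.

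The union of two consecutive windows is never light. Hence there are at most $1+36(M+1)^2/\varrho^2$ windows, each light or a singleton.

**Step 3: one window.** For $W=(t,t']$ put

$$A=|a_{W\cap J_2}|,\qquad B=|b_{W\cap J_1}|,\qquad \eta=|a_{(t',T]\cap J_2}|+|b_{(t',T]\cap J_1}|.$$

We claim that

$$A+B\le C(\varepsilon+\eta)+o(1). \tag{13}$$

By (9), we can write $\theta_1=\mu+G+h+e$, where

$$h=\sum_{j\in W\cap J_2}a_ju_j,\qquad \|h\|=A,\qquad \|e\|\le\eta+o(1).$$

To bound $B$, assume it is nonzero and take $c=b_{W\cap J_1}/B$. The first equation of (4) gives

$$B=\Big\langle O^\top\theta_2,\sum_jc_ju_j\Big\rangle\le\langle g_1(\mu+G+h),Z_c\rangle+\varepsilon+L\eta+o(1). \tag{14}$$

Since $|\operatorname{div}_{g_1}(\theta_1)|\le\varepsilon$, equation (11) gives

$$\langle g_1(\mu+G),Z_c\rangle\le|a_W|\,(\varepsilon+LA+L\eta)+o(1). \tag{15}$$

*Singleton window.* If its step lies in $J_1$, then $A=0$ and $h=0$, so (14) and (15) prove (13). The case of $J_2$ is symmetric.

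*Light window.* Now $\|G\|+\|h\|\le\varrho$ w.o.p. The segment from $\mu+G$ to $\mu+G+h$ therefore lies within $\varrho$ of $\mu$, and

$$\operatorname{gain}_{g_1}(\mu)\le\kappa_1+\varepsilon+L(\varrho+\eta)+o(1).$$

Integrating along the segment and using (12),

$$\langle g_1(\mu+G+h)-g_1(\mu+G),Z_c\rangle\le A\big(\kappa_1+\varepsilon+L\varrho+L\eta+\varpi(2\varrho)\big)+o(1).$$

Combine this with (14) and (15), using $A\le|a_W|\le\varrho<1$. Repeating the argument on side 2, we obtain

$$B\le k_1A+C(\varepsilon+\eta)+o(1),\qquad A\le k_2B+C(\varepsilon+\eta)+o(1).$$

Since $k_1k_2<1$, (13) follows.

**Step 4: backward induction.** For the last window $\eta=0$. Passing to the previous window increases $\eta$ by at most $A+B$. A bounded number of applications of (13) gives (10). ∎

## Appendix D. Proof of Lemma 5.4

Condition on $X_1,X_2$, and place them at the start of the frames as $u_0,v_0$. The construction of Appendix B applies to the boundedly many queries made by (7). Count $Z_0$ as one more Gaussian on side 1. All these Gaussians are independent of each other and of $(X_1,X_2)$.

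Call $\theta$ *typical on side $i$* if $\theta=s_iX_i+Z_a+o(1)$, where the possibly random vector $a$ uses only side-$i$ Gaussians and $|a|^2=s_i$. The dimension of $a$ is bounded. By a finite net, (5) and Lemma B.1 hold for all such $a$ simultaneously.

The vector $\theta_1^0$ is typical. Suppose $\theta_1^l$ is typical. By Lemma B.1(1) and the divergence condition in (5), $g_1(\theta_1^l)$ has inner product $o(1)$ with every side-1 Gaussian. By (9), the same is true for every $u_j$ with $j\in J_1$.

Once it has been queried, $g_1(\theta_1^l)$ lies in the span of the frame. The first two conditions in (5) therefore give

$$g_1(\theta_1^l)=s_2X_1+\sum_{j\in J_2}b_ju_j+o(1),\qquad |b|^2=s_2+o(1).$$

Applying $O$ and (9) shows that $\theta_2^l$ is typical on side 2. The step back to side 1 is symmetric. So all the iterates are typical, and they satisfy the norm, divergence and gain conditions of an $\varepsilon$-solution. Their overlap is

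$$\langle O\theta_1^k,\theta_2^k\rangle=\langle\theta_1^k,g_1(\theta_1^k)\rangle=s_1s_2+o(1).$$

Two typical vectors on the same side satisfy $\|\theta-\theta'\|=|a-a'|+o(1)$. Lemma B.1(3) then gives $\|g_i(\theta)-g_i(\theta')\|\le\kappa_i\|\theta-\theta'\|+o(1)$. Hence

$$\|\theta_1^{k+1}-\theta_1^k\|\le2\sqrt{s_1}\,(\kappa_1\kappa_2)^k+o(1).$$

This is the residual in the second equation of (4), and the first equation holds exactly. Take $k$ large. ∎

## Appendix E. Proof of Theorem 5.5

### E.1 Transcripts under the Bayesian Law

**Lemma E.1.** Assume (B), and consider an algorithm with $o(n)$ queries. If an event determined by its seed and transcript is exponentially unlikely under $\mathbb P_0$, it is exponentially unlikely under $\mathbb P$.

*Proof.* After $t$ steps let $a_j=\langle X_1,u_j\rangle=\langle X_2,v_j\rangle$ and $Q_t=\sum_{j\le t}a_j^2$. For $y\in S$ write $a(y)=(\langle y,v_j\rangle)_{j\le t}$.

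Averaging (3) over the unqueried part of $O$ shows that the joint law of $X_1$, the seed and the transcript has density $\bar r_2(a)$ with respect to $p_1\otimes\mathbb P_0$. Here $\bar r_2(a)$ is the average of $r_2$ over the slice $\{y:a(y)=a\}$.

We claim that, uniformly over frames and over $q=|a|^2\le1/2$,

$$\bar r_2(a)\le\exp\Big(-\frac n2\Big[\frac q{K_2}+\log(1-q)\Big]+o(n)\Big). \tag{16}$$

To see this, fix a small $\gamma>0$ and let $V=\{y:|a(y)-a|\le\gamma\}$. We use three facts.

- Under $\sigma$, the vector $a(y)$ has density proportional to $(1-|a(y)|^2)^{(n-t-2)/2}$. It lies within $\gamma$ of zero with probability at least $1/2$. Hence $\sigma(V)\ge\frac12(1-q)^{n/2}e^{-O(\gamma)n}$.
- The slices in $V$ are matched by maps that preserve their uniform laws and move points by $O(\gamma)$. Hence $\log\bar r_2$ varies by $O(\gamma)n$ over them.
- By (8), $p_2(V)\le\exp(-n(\sqrt q-\gamma)_+^2/(2K_2)+o(n))$.

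Since $p_2(V)\ge\bar r_2(a)\,e^{-O(\gamma)n}\sigma(V)$, letting $\gamma\to0$ gives (16).

Under $p_1\otimes\mathbb P_0$ the frame is independent of $X_1$. By (8) and a net of $e^{o(n)}$ directions in its span, the event $Q_t\ge q$ then has probability at most $e^{-nq/(2K_1)+o(n)}$.

Choose $q_*\in(0,1/2)$ such that $q(1/K_1+1/K_2)+\log(1-q)>0$ on $(0,q_*]$. For $\varepsilon\in(0,q_*)$, divide $[\varepsilon,q_*]$ into short intervals and multiply the last bound by (16). This shows that $\mathbb P(Q_t\in[\varepsilon,q_*])$ is exponentially small, uniformly in $t$.

It remains to rule out a jump over this interval. On $\{Q_t<\varepsilon\}$ the density is at most $e^{\varepsilon n+o(n)}$. The next question is determined by the seed and the transcript. If it is asked on side 1, (8) gives

$$\mathbb P(Q_t<\varepsilon,\ Q_{t+1}>q_*)\le\exp\Big(\varepsilon n-\frac{n(q_*-\varepsilon)}{2K_1}+o(n)\Big).$$

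For a question on side 2, exchange the two sides. A union bound over $t$ shows that, for every small $\varepsilon$, $Q_T<\varepsilon$ holds w.o.p.

Finally, an event $E$ as in the statement satisfies

$$\mathbb P(E)\le\mathbb P(Q_T\ge\varepsilon)+e^{\varepsilon n+o(n)}\,\mathbb P_0(E).$$

Choose $\varepsilon$ below the exponential rate of $\mathbb P_0(E)$. ∎

### E.2 Completing the Proof

Take $M$ from Lemma 5.4 and $C$ from Lemma 5.3. Fix $\varepsilon\le1/2$ with $2C\varepsilon<s_1s_2/2$, and take the corresponding $k$ from Lemma 5.4.

Run (7) with a point $x\in S$ in place of $X_1$. Let $G_O$ be the set of $x$ for which, with probability at least $1/2$ over $Z_0$, the $k$th pair is an $\varepsilon$-solution with overlap at least $3s_1s_2/4$.

**The set is typical.** By Lemma 5.4 and (3), for some $c_0>0$,

$$\mathbb E_0\big[\mathcal Z\,\pi_O(S\setminus G_O)\big]=\mathbb P(X_1\notin G_O)\le e^{-c_0n}.$$

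Under (B), Markov's inequality gives part 1. Under (H), combine it with the event $\mathcal Z\ge e^{-c_0n/4}$.

**The set cannot be approached.** The $k$th iterates are Lipschitz in $x$, with a constant independent of $n$, $O$ and $Z_0$. So there is a $\delta>0$ with the following property. Started within $\delta$ of $G_O$, the iteration yields a $2\varepsilon$-solution with overlap at least $s_1s_2/2$, with probability at least $1/2$.

Suppose part 2 fails for every $c>0$. Along a sequence of dimensions, there are then algorithms with $o(n)$ queries that come within $\delta$ of $G_O$ with probability $e^{-o(n)}$.

Extend each one by running (7) from its output. Add a bounded number of queries so that the residuals and the overlap are determined by the seed and the transcript. The extended algorithm finds a $2\varepsilon$-solution with overlap greater than $2C\varepsilon$ with probability $e^{-o(n)}$.

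Under (H) this contradicts Lemma 5.3. Under (B) it contradicts Lemmas 5.3 and E.1.

**Distances.** By Markov's inequality, with probability tending to one over $O$, the output law gives mass at most $e^{-cn/2}$ to the $\delta$-neighborhood of $G_O$. Part 1 then gives the total variation and Wasserstein bounds. Data processing for the event $G_O$ gives both KL bounds. ∎

## Appendix F. Proofs for the Examples

### F.1 Mixtures

Let $\nu(y,\cdot)\propto e^{\beta n\langle y,\cdot\rangle}$ be a probability density with respect to $\sigma$. Under it, $\langle y,x\rangle=m+o(1)$, because $m$ is the unique maximizer of $\beta t+\frac12\log(1-t^2)$.

Put $k(y,y')=\int\nu(y,x)\nu(y',x)\,\sigma(dx)$. This is the density of two successive $\nu$-steps, under which $\langle y,y'\rangle=m^2+o(1)$. It increases with $t=\langle y,y'\rangle$ and integrates to one. So for $t\in(0,1)$,

$$k\le\frac1{\sigma(\langle y,\cdot\rangle\ge t)}=(1-t^2)^{-n/2}e^{o(n)}.$$

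We have $\mathcal Z=N^{-1}\sum_{y\in\mathcal C_1}\mathcal Z_y$, where $\mathcal Z_y=N^{-1}\sum_{y'\in\mathcal C_2}k(Oy,y')$. For fixed $O$ and random centers, the $N^2$ inner products $\langle Oy,y'\rangle$ are pairwise independent, by rotation invariance.

Discard the terms with $\langle Oy,y'\rangle>m^2+\varepsilon$, and bound the variance of the rest. For some $\gamma_\varepsilon>0$,

$$\mathbb E|\mathcal Z_y-1|\le2e^{-\gamma_\varepsilon n}+e^{n(R_*-R+O(\varepsilon))/2},$$

$$\mathbb E|\mathcal Z-1|\le2e^{-\gamma_\varepsilon n}+e^{n(R_*-2R+O(\varepsilon))/2}. \tag{17}$$

Exponential bounds averaged over the centers hold, at a smaller rate, for almost every sequence of centers. This follows from Markov's inequality and Borel–Cantelli.

**Part 1.** The algorithm has three steps.

1. Choose $y\in\mathcal C_1$ uniformly, and query $Oy$.
2. Choose $y'\in\mathcal C_2$ with probability proportional to $k(Oy,y')$, and query $O^\top y'$.
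3. Draw $x$ with density proportional to $\nu(y,x)\,\nu(O^\top y',x)$.

This would be exact if $y$ were chosen with probability $\mathcal Z_y/(N\mathcal Z)$. The total variation error is therefore at most $N^{-1}\sum_y|\mathcal Z_y-1|$. Its expectation tends to zero when $R>R_*$.

**Part 2.** Since $2R>R_*$, (17) gives $\mathbb E_0|\mathcal Z-1|\to0$.

To prove deadlock, take $s_1=s_2=s=\beta m$, so that $s^2+s=\beta^2$. Let $X$ come from the center $y$, and let $\theta=sX+\sqrt sZ$. Then $\|\theta\|=\beta+o(1)$ and $\langle\theta,y\rangle=\beta m^2+o(1)$.

By a union bound, every other center $y'$ satisfies $\langle\theta,y'\rangle\le\beta\sqrt{1-e^{-2R}}+o(1)$. Since $R<R_*$, we have $\sqrt{1-e^{-2R}}<m^2$. So for some fixed $\gamma>0$, w.o.p. $\theta$ lies in the convex set

$$V_y=\{\theta:\langle\theta,y-y'\rangle\ge4\gamma\ \text{ for all } y'\in\mathcal C_i\setminus\{y\}\}.$$

These sets are at $\|\cdot\|$-distance at least $4\gamma$ from each other. Let $\Theta$ be a smooth function that equals one near zero and vanishes on $[1,\infty)$. Define

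$$g_i(\theta)=\beta\sum_{y\in\mathcal C_i}y\;\Theta\big(\operatorname{dist}(\theta,V_y)^2/\gamma^2\big).$$

The summands have separated supports, and the squared distance to a convex set has a Lipschitz gradient. So $\nabla g_i$ is bounded, has rank at most one, and satisfies $\|\nabla g_i(\theta)-\nabla g_i(\theta')\|_{\rm op}\le C\|\theta-\theta'\|$. This implies (R1)–(R3).

On $V_y$ we have $g_i=\beta y$ and $\nabla g_i=0$. Hence (5) holds with $\kappa_i=0$. ∎

### F.2 Magnets

Put $\beta=1+\omega$. The variance of $f$ decreases in $\tau$ and exceeds one at $\tau=1$, so $\tau>1$.

**Comparison with independent coordinates.** Let $z$ have independent coordinates with density $f$. The event $\big||z|-\sqrt n\big|\le1$ has probability bounded away from zero. On this event, the radial projection of $z$ onto $S$ has a density within a factor $e^{O(\sqrt n)}$ of $r_i$. Exponential bounds for Lipschitz statistics of $z$ therefore transfer to $p_i$.

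**Condition (B).** The function $\frac1n\log r_i$ is $\beta$-Lipschitz. The variable $|z_j|$ is $\tau$-strongly log-concave with mean at most one, and its sign is independent and uniform. Hence

$$\mathbb Ee^{tz_j}\le\cosh(t)\,e^{t^2/(2\tau)}\le e^{(1+1/\tau)t^2/2}.$$

So (8) holds with $K_i=1+1/\tau<2$.

**Deadlock.** Let $d$ be the scalar denoiser of $f$ at level $s$. Its posterior density is proportional to

$$\exp\big(\beta|z|+\theta z-(s+\tau)z^2/2\big). \tag{18}$$

This is a Gaussian density times a log-Lipschitz factor, so its centered moments are bounded uniformly in $\theta$. Thus $d'$ and $d''$ are bounded, and the coordinatewise map $g(\theta)=d(\theta)/\chi(s)-\theta$ is regular.

The statistics in (5), with the gain squared, are averages of independent sub-exponential variables. Their means are given by Lemma 5.2. Hence $\Phi(s)=s>0$ and $\Phi'(s)<1$ imply deadlock.

**Large guidance scale.** The variable $|z_j|$ has the law $N(\beta/\tau,1/\tau)$ conditioned to be positive. Unit variance therefore forces $\tau/\beta\to1$ as $\beta\to\infty$.

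Let $s\in[\tau/2,2\tau]$. The scalar observation satisfies $|\theta|\ge s/2$, except with probability $e^{-c\beta}$. For such $\theta$, the half-line opposite to $\theta$ has relative weight $O(e^{-c|\theta|})$ in (18). On the other half-line, (18) is a Gaussian of variance $1/(s+\tau)$ whose mean stays away from zero. For $|\theta|<s/2$, the posterior variance $d'(\theta)$ is bounded by an absolute constant.

It follows that $(s+\tau)\,d'(\theta)\to1$ in $L^2$ as $\beta\to\infty$, uniformly over this range of $s$. Since $\chi=\mathbb E\,d'$, we get, uniformly,

$$\Phi(s)/\tau\to1,\qquad \Phi'(s)=\mathbb E\,(d'/\chi-1)^2\to0 .$$

For large $\beta$, the function $\Phi(s)-s$ therefore changes sign on $[\tau/2,2\tau]$, and $\Phi'<1$ at its zero. ∎
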